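# Loss Aggregation without Associativity and a Recent-Leader Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for learning under expert advice extend from sums of losses to continuous, strictly increasing and associative aggregations. We keep only one consequence of these axioms: appending the same loss to two records does not reverse their order. Every such aggregation is learnable. One algorithm, told only which of $n$ experts is currently best, matches the best expert after $T$ rounds once $O(T\ln n/\ln T)$ of its predictions are corrected. This rate is optimal for that feedback, even for the sum. For fixed $n$, it is also optimal over all such aggregations under full information. Seeing the whole ranking makes the dependence on $n$ doubly logarithmic. Finally, if no single loss can move the aggregate by more than one, full information yields ordinary regret $\sqrt{8T\ln n}$.

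## 1. Introduction

Losses may build up as a backlog, fade with age or accrue interest. The theory of learning under expert advice, however, is built around their sum (Cesa-Bianchi and Lugosi, 2006). Cabrera Pacheco, Derr and Williamson (2024) asked how much of it survives for other aggregations. They showed that four axioms force an aggregation to be a quasi-sum $u^{-1}(\sum_t u(x_t))$, and that the Aggregating Algorithm of Vovk (1990) then applies after a change of variables.

All three examples above violate one of these axioms, associativity. Beyond quasi-sums, the guarantees we know of rely on quantitative structure. Examples are discounting (Chernov and Zhdanov, 2010), bounded memory (Arora et al., 2012) and stability of the dynamics (Bhatia and Sridharan, 2020). Some criteria, such as the mean–variance trade-off, admit no sublinear regret (Even-Dar et al., 2006).

In this work, we show that one ordinal axiom suffices. We call an aggregation $\mathbf A$ *consistent* if

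$$\mathbf A_t(x)\le \mathbf A_t(y)\quad\Longrightarrow\quad \mathbf A_{t+1}(x,a)\le \mathbf A_{t+1}(y,a).$$

Such an aggregation may be discontinuous, may amplify early mistakes without limit, and has no natural unit. We therefore measure regret in rounds: how many predictions must be corrected in hindsight for the learner to match the best expert?

First, we give an algorithm that makes this number sublinear for every consistent aggregation (Theorem 4.2). It knows neither the aggregation nor any loss. Then we improve the dependence on the number of experts (Theorem 4.5) and prove lower bounds (Section 5). Finally, we show that either bounded influence of single losses or the four original axioms restore a square-root rate (Section 6).

The table lists orders of magnitude, capped at $T$, with $N=\max\{n,T\}$. Its last row concerns ordinary regret.

| Aggregation | Learner sees | Upper bound | Lower bound |
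|---|---|---|---|
| consistent | the leader | $T\ln n/\ln T$ | $T\ln n/\ln T$ |
| consistent | the ranking, or everything | $T(\ln\ln N)^2/\ln T$ | $T\ln\ln (2n)/\ln T$ |
| consistent, bounded influence | everything | $\sqrt{T\ln n}$ | $\sqrt{T\ln n}$ (classical) |

The first row appears to be new even for the sum. Liu et al. (2026) study learners who see only a ranking of time-averaged utilities. They obtain sublinear regret for noisy rankings. For nearly deterministic rankings, they prove a lower bound that is linear up to logarithmic factors. We show that a logarithmic saving is possible: sublinear regret is attainable with no noise, from the top of the ranking alone.

## 2. A simple introduction to the algorithm

Two experts advise the operator of a queue whose length evolves as $s\mapsto\max\{0,s+x-c\}$. After each round the operator learns only which expert leads, that is, whose advice would have produced the shorter queue.

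Suppose the operator's queue is no longer than the leader's. The operator now copies either expert until that expert is announced as leader. Its queue started no higher than this expert's and underwent the same updates, so it is again no longer than the leader's. Hence waiting is free whenever it succeeds.

The chosen expert may never lead again. The operator therefore gives up after $B$ rounds and writes them off. An adversary who knows $B$ can make this happen all the time, but it cannot do so for all $B$ at once. Indeed, if $N(B)$ counts the unbroken leads of length at least $B$, then $\sum_B N(B)=T$.

Write $H_T=1+\frac12+\dots+\frac1T$ and draw $B\le T$ with probability $1/(BH_T)$. The write-off $B\,N(B)$ then has mean $T/H_T$. Nothing about queues was used except that their updates preserve order.

## 3. Generalizing the loss aggregation beyond associativity

A prediction game consists of outcomes $\Omega$, decisions $\Gamma$, a pool $\Theta$ of $n\ge2$ experts and a loss $\lambda\colon\Omega\times\Gamma\to[0,\infty)$. In round $t\le T$ the experts announce $\xi_t(\theta)\in\Gamma$, the learner picks $\gamma_t$, and $\omega_t$ occurs. We put $x_t(\theta)=\lambda(\omega_t,\xi_t(\theta))$.

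Advice and outcomes are arbitrary but fixed in advance, and the learner may randomize. Each of our algorithms follows one expert $I_t$ per round, so that $\gamma_t=\xi_t(I_t)$.

An aggregation is a sequence of maps $\mathbf A_t\colon[0,\infty)^t\to[0,\infty)$. We write $\mathbf A_t(\theta)$ and $\mathbf A_t(\text{learner})$ for the aggregated losses of an expert and of the learner. The axioms of Cabrera Pacheco et al. (2024) are continuity (A1), strict monotonicity in each loss (A2), associativity (A3), and $\mathbf A_t(0,\dots,0)=0$ (A4). Associativity gives $\mathbf A_{t+1}(x,a)=\mathbf A_2(\mathbf A_t(x),a)$. Hence (A2) and (A3) imply the following property.

**Definition 3.1 (Consistency).** An aggregation is *consistent* if, for all $t$, all $x,y\in[0,\infty)^t$ and all $a\ge0$, the inequality $\mathbf A_t(x)\le\mathbf A_t(y)$ implies $\mathbf A_{t+1}(x,a)\le\mathbf A_{t+1}(y,a)$.

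**Example 3.2.** Every recursion $\mathbf A_t=F_t(\mathbf A_{t-1},x_t)$ with $F_t$ nondecreasing in its first argument is consistent. This covers the maximum, the last loss, discounting and compounding $\beta s+x$, and queues with finite or infinite buffers. It also covers debt whose interest rate jumps upward at a threshold.

**Definition 3.3 (Correction Regret).** The *correction regret* $\mathbf R_T$ is the least number of predictions among $\gamma_1,\dots,\gamma_T$ that must be replaced, with the outcomes unchanged, to obtain $\mathbf A_T(\text{learner})\le\min_\theta\mathbf A_T(\theta)$.

This number is at most $T$ and is invariant under strictly increasing transformations of $\mathbf A_T$. We say that $\mathbf A_T$ has *bounded influence* if changing one argument, within the range $X$ of $\lambda$, changes $\mathbf A_T$ by at most $1$. The sum has this property for $X\subseteq[0,1]$. Under bounded influence, $\mathbf R_T$ controls the ordinary regret:

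$$\mathbf{Reg}_T:=\mathbf A_T(\text{learner})-\min_\theta\mathbf A_T(\theta)\le\mathbf R_T. \tag{1}$$

**Remark 3.4.** Monotonicity in the losses cannot replace consistency. The following example is in the spirit of Even-Dar et al. (2006). Let $u_0(x)=\min\{x,1\}$ and $u_1(x)=\max\{x-1,0\}$. For $x_T\in\{0,1\}$ put $\mathbf A_T(x)=Tx_T+\sum_{t<T}u_{x_T}(x_t)$.

Before round $T$, expert 1 always loses $1$, and expert 2 loses $0$ or $2$ according to fair coins. In round $T$ both suffer the same fair bit. Suppose the only decisions are to follow one of them. If $x_T=1$, each earlier round spent with expert 2 costs $1/2$ on average relative to expert 1. If $x_T=0$, the roles are reversed. A correction gains at most $1$, so $\mathbb E\,\mathbf R_T\ge(T-1)/4$.

Let $\preceq_t$ rank the experts by $\mathbf A_t(\theta)$, smallest first. A fixed order breaks ties and serves as $\preceq_0$. The first expert in $\preceq_t$ is the *leader* $z_t$.

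**Definition 3.5 (Chains).** A sequence of experts $j_{a+1},\dots,j_b$ is a *chain* on $(a,b]$ if $j_t\preceq_t j_{t+1}$ for $a<t<b$. It is *closed* if $j_b=z_b$. We denote by $\kappa_T$ the Hamming distance from $I_1,\dots,I_T$ to the nearest closed chain.

A closed chain can be continued by any chain. The sequence of leaders is itself a closed chain.

**Lemma 3.6 (Chains Match the Best Expert).** *Let $\mathbf A$ be consistent. Following a chain $j_1,\dots,j_T$ gives aggregated loss at most $\mathbf A_T(j_T)$. In particular, $\mathbf R_T\le\kappa_T$.*

*Proof.* Let $y_t=(x_1(j_1),\dots,x_t(j_t))$. We have $\mathbf A_1(y_1)=\mathbf A_1(j_1)$. If $\mathbf A_t(y_t)\le\mathbf A_t(j_t)$, then $\mathbf A_t(y_t)\le\mathbf A_t(j_{t+1})$. Appending $x_{t+1}(j_{t+1})$ to both records gives $\mathbf A_{t+1}(y_{t+1})\le\mathbf A_{t+1}(j_{t+1})$. ∎

For the sum and the chain of leaders, this is the be-the-leader inequality (Hannan, 1957; Kalai and Vempala, 2005).

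## 4. The Recent-Leader Algorithm

Like the Aggregating Algorithm, our algorithms maintain weights on the experts. They turn weights into a choice by the standard exponential race. Draw independent standard exponential variables $E_\theta$ once. For a nonzero weight vector $w\ge0$, put

$$J(w)=\arg\min_\theta E_\theta/w(\theta),\qquad |w|=\sum_\theta w(\theta).$$

Rescaling $w$ does not change $J(w)$. We identify a set of experts with its indicator vector.

**Lemma 4.1 (Lazy Selection).** *If $w'\le w$, then $\mathbb P(J(w)\ne J(w'))\le\ln(|w|/|w'|)$.*

*Proof.* If $E_\theta/w'(\theta)<E_\varphi/w(\varphi)$ for all $\varphi\neq\theta$, then $J(w)=J(w')=\theta$. For $w'(\theta)>0$ this event has probability

$$\frac{w'(\theta)}{w'(\theta)+\sum_{\varphi\ne\theta}w(\varphi)}\ge \frac{w'(\theta)}{|w|}.$$

These events are disjoint. So the two choices differ with probability at most $1-|w'|/|w|\le\ln(|w|/|w'|)$. ∎

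### 4.1. Learning from the leader alone

Set $z_t=z_0$ for $t<0$, and let $V_B(t)=\{z_{t-B},\dots,z_{t-1}\}$.

> **Algorithm 1: Recent-Leader Algorithm**
>
> **Data:** An integer $M\ge1$.
>
> 1. Draw $B\in\{1,\dots,M\}$ with probability $1/(BH_M)$, independently of $(E_\theta)$.
> 2. In round $t$, follow $I_t=J(V_B(t))$.

**Theorem 4.2 (Every Consistent Aggregation is Learnable).** *For every consistent aggregation, every prediction game and every $T$, Algorithm 1 satisfies*

$$\mathbb E\,\mathbf R_T\le\mathbb E\,\kappa_T\le\frac{2T\ln n+M(1+\ln n)}{H_M}.$$

*For $M=T$ the bound equals $(1+3\ln n)\,T/H_T$.*

*Proof.* Fix $B$. Consider a maximal interval $[a,b]$ on which the learner follows the same expert $\theta$. Since $\theta\in V_B(b)$, there is $\tau\in[b-B,b-1]$ with $z_\tau=\theta$. Replace $I_t$ by $z_t$ for all $t\in[a,b]$ with $t>\tau$.

After doing this on every such interval, the sequence switches only away from the current leader, and it ends in $z_T$. It is therefore a closed chain. Hence

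$$\kappa_T\le B\,\bigl(1+\#\{t<T: I_t\ne I_{t+1}\}\bigr).$$

Both $V_B(t)$ and $V_B(t+1)$ are contained in $V_{B+1}(t+1)$. Two applications of Lemma 4.1 give

$$\mathbb P(I_t\ne I_{t+1}\mid B)\le2\ln|V_{B+1}(t+1)|-\ln|V_B(t)|-\ln|V_B(t+1)|.$$

Put $\Phi(B)=\sum_{t=1}^T\ln|V_B(t)|$, which lies in $[0,T\ln n]$. Summing over $t<T$ and using $|V_B(1)|=1$ yields

$$\mathbb E[\kappa_T\mid B]\le B\,\bigl(1+\ln n+2\Phi(B+1)-2\Phi(B)\bigr).$$

When we average over $B$, the factor $B$ cancels and the differences of $\Phi$ telescope. ∎

**Remark 4.3.** Restarting at powers of two removes the need to know $T$, because closed chains concatenate.

Selecting the first element of a sliding window in a random order is the min-wise hashing used for document fingerprints (Broder, 1997; Schleimer et al., 2003). Random time scales were used against adversarial sequences by Drucker (2013) and Feige et al. (2014). The latter obtain regret $T/\operatorname{polylog}T$ in a bandit problem with additive rewards.

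### 4.2. Using the ranking for large pools

Theorem 4.2 is informative only when $n$ is below a small power of $T$. The full ranking allows far larger pools.

Consider strategies that see only rankings and are not told $T$. We call one an *$(\varepsilon,D)$-strategy for $k$ experts* if $\mathbb E\,\kappa_T\le\varepsilon T+D$ for every pool of at most $k$ experts, every sequence of rankings and every $T$. Here $D$ is a positive integer.

The next lemma alternates between a random sample and a small set containing the leaders. Hazan and Koren (2016) use a related dichotomy, with numerical losses, to save computation.

**Lemma 4.4 (Enlarging the Pool).** *Let $k>h$ and $K\ge2$ be integers. An $(\varepsilon,D)$-strategy for $h$ experts yields an $(\varepsilon+e^{-h^2/k}+5/\ln K,\ 5KD)$-strategy for $k$ experts.*

*Proof.* We may assume that the pool has more than $h$ experts. Put $\tau_0=0$. Let $S_j$ consist of the first $h$ experts at time $\tau_j$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $z_t\notin S_j$. The interval $(\tau_j,\tau_{j+1}]$ is *epoch* $j$.

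Draw $B\in\{D,\dots,KD\}$ with probability proportional to $1/B$. The normalizing sum is at least $\ln K$. Independently, form a set $U$ from $h$ uniform draws from the pool.

Call the first $B$ rounds of each epoch *early* and the others *late*. On each maximal run of early rounds, use a fresh copy of the given strategy on the pool $U$. On the late rounds of epoch $j$, use a fresh copy on $S_j$.

Fix $B$. Cut $\{1,\dots,T\}$ into *cycles* by cutting after each epoch longer than $B$. A cycle $(\tau_a,e]$ consists of one early run and a possibly empty late run. Let $j$ be its last epoch. We build a closed chain on each of the two runs.

*Early run.* If $j=a$, use the leaders, at a cost of at most $B$ changes. If $j>a$ and $U$ meets $S_{j-1}$, proceed in three steps.

- On $(\tau_a,\tau_{j-1}]$, use the nearest chain that is closed for the pool $U$. If it is nonempty, it ends in a member of $S_{j-1}$.
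- On $(\tau_{j-1},\tau_j]$, follow $z_{\tau_j}$. This switch is allowed because $z_{\tau_j}\notin S_{j-1}$.
- On the remaining early rounds, use the leaders.

The last two steps cost at most $2B$. If $U$ misses $S_{j-1}$, which has probability at most $(1-h/k)^h\le e^{-h^2/k}$, use the leaders on the whole run.

*Late run.* Up to time $e-1$, use the nearest chain that is closed for $S_j$. It ends in $z_{e-1}$, since $z_{e-1}\in S_j$. In round $e$, use $z_e$.

Given $B$, all these intervals are deterministic. A cycle of length $\ell$ therefore costs at most

$$(\varepsilon+e^{-h^2/k})\ell+2D+2B+1\le(\varepsilon+e^{-h^2/k})\ell+5B$$

in expectation. There are at most $1+\nu(B)$ cycles, where $\nu(B)$ counts the completed epochs longer than $B$. Since $\sum_B\nu(B)\le T$, we obtain $\mathbb E[5B(1+\nu(B))]\le5KD+5T/\ln K$. ∎

**Theorem 4.5 (Large Pools).** *Let $T\ge16$ and $N=\max\{n,T\}$. There is a learner that sees only the rankings and, for every consistent aggregation, satisfies*

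$$\mathbb E\,\mathbf R_T\le C\,\frac{T(\ln\ln N)^2}{\ln T},$$

*where $C$ is an absolute constant.*

*Proof.* Put $d=\lceil\log_2\log_2N\rceil$, $q=\lceil\ln N\rceil$ and $k_i=q\,2^{2^i}$. Then $k_i^2/k_{i+1}=q$ and $k_d\ge n$. We may assume $\ln T\ge40d$, since otherwise $\mathbf R_T\le T$ suffices.

Theorem 4.2 with $M=\lceil T^{1/4}\rceil$ gives a strategy for $k_0=2q$ experts with $\varepsilon=O(d/\ln T)$ and $D=O(dT^{1/4})$. Apply Lemma 4.4 $d$ times with $K=\lfloor T^{1/(4d)}/5\rfloor$. Here $\ln K\ge(\ln T)/(8d)$ and $(5K)^d\le T^{1/4}$. The resulting strategy has

$$\varepsilon\le O(d/\ln T)+d/T+40d^2/\ln T,\qquad D=O(d\sqrt T).$$

Lemma 3.6 completes the proof. ∎

## 5. Optimality for consistent aggregations

All our lower bounds use the game in which $\Gamma=\Theta$, expert $\theta$ always predicts $\theta$, and the outcome is the vector of losses. We start with the sum. The adversary lets an expert's deficit rise and fall over a heavy-tailed period, so that it is always slightly more likely to be rising.

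Fix $\varepsilon\in(0,1/2]$ and put $\alpha=1-\varepsilon$. Let $W$ have the distribution of Sibuya (1979), defined by $\mathbb P(W=k\mid W\ge k)=\alpha/k$ for $k\ge1$.

Its tails $\mathbb P(W>a)=\prod_{k\le a}(1-\alpha/k)$ are the coefficients of $(1-s)^{-\varepsilon}$. Their partial sums are thus the coefficients of $(1-s)^{-1-\varepsilon}$, which gives

$$\sum_{a=1}^T\mathbb P(W>a)=\prod_{k\le T}(1+\varepsilon/k)-1\le e^{\varepsilon H_T}-1. \tag{2}$$

Moreover, $1-\mathbb E s^W=(1-s)^\alpha$. Consider a renewal process started at $0$ with increments distributed as $W$. Its renewal probabilities are the coefficients of $(1-s)^{-\alpha}$. Using $1-\varepsilon/k\ge(1-1/k)^\varepsilon$ for $k\ge2$, we get

$$\mathbb P(\text{renewal at }t)=\prod_{k\le t}(1-\varepsilon/k)\ge\tfrac12t^{-\varepsilon},\qquad t\ge1. \tag{3}$$

**Lemma 5.1 (Upward Drift).** *For integers $a\ge b\ge1$ and $r=W-a$,*

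$$\mathbb E\bigl[\min\{b+\tfrac12,r-1\}-\min\{b-\tfrac12,r\}\ \big|\ W>a\bigr]\ge\varepsilon/2.$$

*Proof.* All probabilities are conditional on $W>a$. The difference equals $1,\frac12,-\frac12,-1$ in the cases $r\ge b+2$, $r=b+1$, $r=b$, $r<b$, respectively. Since $\mathbb P(r=b)\ge\mathbb P(r=b+1)$, its mean is at least $2\mathbb P(r>b)-1$. Moreover,

$$\mathbb P(r>b)\ge\prod_{k=a+1}^{2a}(1-\alpha/k)\ge\prod_{k=a+1}^{2a}(1-1/k)^\alpha=2^{-\alpha}.$$

The mean is therefore at least $2^\varepsilon-1\ge\varepsilon/2$. ∎

**Theorem 5.2 (Lower Bounds for the Sum).** *Let $\mathbf A$ be the sum, let $n,T\ge2$, and put $L=\lfloor\log_2n\rfloor$.*

*(a) For every learner that sees only the leaders, there are losses in $[0,1]$ with*

$$\mathbb E\,\mathbf{Reg}_T\ge\frac T{512}\min\Bigl\{\frac12,\frac{\ln n}{H_T}\Bigr\}.$$

*(b) For every learner that sees only the rankings, there are losses in $[0,1]$ with*

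$$\mathbb E\,\mathbf{Reg}_T\ge\frac T{32}\min\Bigl\{\frac12,\frac{\ln(1+L/2)}{H_T}\Bigr\}.$$

*By (1), the same bounds hold for $\mathbb E\,\mathbf R_T$.*

*Proof.* In each part, let $\varepsilon$ be the displayed minimum. We construct random gaps $g_t(\theta)\ge0$ with $g_0=0$, $\min_\theta g_t(\theta)=0$ and $|g_{t+1}-g_t|\le2$. We then set

$$x_{t+1}=\tfrac12+\tfrac14(g_{t+1}-g_t).$$

The experts are ranked by $g_t$, and $\mathbf{Reg}_T=\frac14\sum_{t<T}(g_{t+1}-g_t)(I_{t+1})$.

The feedback will be adapted to a filtration $(\mathcal F_t)$. For every $\theta$, the drift $\mathbb E[g_{t+1}(\theta)-g_t(\theta)\mid\mathcal F_t]$ will be nonnegative, and at least $\varepsilon/4$ on an event $G_t\in\mathcal F_t$. The learner's coins are independent of the construction, so

$$\mathbb E\,\mathbf{Reg}_T\ge\frac\varepsilon{16}\sum_{t=0}^{T-1}\mathbb P(G_t). \tag{4}$$

Some realization of the losses then attains this bound.

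*(a)* Give the experts independent renewal processes as in (3). Let $Z_t$ be the set of experts that renew at $t$, and let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. Put $Y_t=Z_t$ if $Z_t\neq\emptyset$, and $Y_t=Y_{t-1}$ otherwise.

Set $g_t=0$ on $Y_t$. For $\theta\notin Y_t$, set $g_t(\theta)=\min\{b-\frac12,r\}>0$. Here $b$ is the time since $\theta$ last belonged to $Y$, and $r$ is the time until its next renewal. The leader is determined by $Y_t$.

An expert outside $Y_t$ can return only by renewing, and $b$ is at most the time since its last renewal. By Lemma 5.1, its drift is at least $\varepsilon/2$.

For $\theta\in Y_t$ we have $g_{t+1}(\theta)\in\{0,\frac12\}$. Let $G_t=\{|Z_t|\ge2\}$. On this event, with probability at least $\varepsilon\alpha$, the expert $\theta$ fails to renew at $t+1$ while another member of $Z_t$ renews. Its drift is then at least $\varepsilon/4$.

By (3), each expert belongs to $Z_t$ with probability at least $1/(2n)$, independently of the others. Comparison with a binomial variable gives

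$$\mathbb P(G_t)\ge\binom n2\frac1{4n^2}\Bigl(1-\frac1{2n}\Bigr)^{n-2}\ge\frac1{32},$$

and (4) proves (a).

*(b)* Label the experts by strings in $\{0,1\}^L$, using every string. Take independent uniform variables $U_1,U_2,\dots$ on $[0,1]$ and fair bits $\beta_0,\beta_1,\dots$. Let $\mathcal F_t=\sigma(U_1,\dots,U_t,\beta_0,\dots,\beta_{t-1})$. For $s\ge0$, put

$$W_s=\min\{k\ge1:U_{s+k}\le\alpha/k\}.$$

Each $W_s$ is distributed as $W$. Call $s$ *open* at time $t$ if $s<t<s+W_s$. If $s$ is open at $s'$, then $s'+W_{s'}\le s+W_s$. So the open indices form a stack. While $s$ is open, it occupies the fixed position $p(s)=1+\#\{\text{indices open at }s\}$.

An expert *conflicts* with $s$ if $p(s)\le L$ and its $p(s)$-th bit differs from $\beta_s$. If $\theta$ conflicts with no open index, set $g_t(\theta)=0$. Such an expert always exists. Otherwise, take the oldest open $s$ with which $\theta$ conflicts, put $a=t-s$, and set

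$$g_t(\theta)=\min\{a-\tfrac12,\,W_s-a\}+a/T.$$

Older open indices close no earlier, so they give strictly larger gaps. The ranking is therefore $\mathcal F_t$-measurable.

The index $s$ remains the oldest conflict of $\theta$ until it closes. At that moment all younger indices are closed too, so the gap becomes $0$. By Lemma 5.1, the first term has drift at least $\varepsilon/2$. The second has drift

$$\frac{(a+1)\bigl(1-\alpha/(a+1)\bigr)-a}{T}=\frac\varepsilon T\ge0.$$

Let $G_t$ be the event that fewer than $L$ indices are open at $t$. On $G_t$, an expert with gap $0$ conflicts with a newly opened index $t$ with probability $\varepsilon/2$. Its drift is thus at least $\varepsilon/4$.

By (2), the expected number of open indices is at most $L/2$. Hence $\mathbb P(G_t)\ge1/2$, and (4) proves (b). ∎

Part (a) shows that Algorithm 1 is optimal up to a constant factor, jointly in $n$ and $T$. For general consistent aggregations, part (b) persists when nothing is hidden.

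**Corollary 5.3 (Full Information).** *For every $n\ge2$ there is a consistent aggregation for which the bound in Theorem 5.2(b) holds for $\mathbb E\,\mathbf R_T$, even if the learner knows the aggregation and sees all past losses.*

*Proof.* Encode the pairs $(p,q)\in\{1,\dots,n\}^2$ by distinct loss values. Start from $\mathbf A_0=1$. Let $F(s,x)=q$ if $x$ encodes $(p,q)$ and $s\le p$, and let $F(s,x)=n+1$ otherwise. This recursion is consistent.

Given an instance for the sum, let the new loss of $\theta$ in round $t$ encode its ranks at times $t-1$ and $t$. These losses reveal exactly the rankings, and $\mathbf A_t(\theta)$ is the rank of $\theta$.

A sequence of experts has final value $1$ if and only if it is a closed chain. Thus $\mathbf R_T=\kappa_T$. By Lemma 3.6 and (1), $\kappa_T$ is at least the ordinary regret in the original instance. ∎

## 6. How aggregation changes the rate

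### 6.1. Bounded influence

Under bounded influence, a consistent aggregation carries its own approximate unit of loss. Exponential weights in this unit recover the classical rate.

**Theorem 6.1 (Bounded Influence).** *Let $\mathbf A$ be consistent and let $\mathbf A_T$ have bounded influence. A learner who knows $\mathbf A$, $X$ and $T$, and who sees all past losses, can guarantee*

$$\mathbb E\,\mathbf{Reg}_T\le\sqrt{8T\ln n}.$$

*Proof.* For records $x,y\in X^t$, write $x\preceq y$ if $\mathbf A_t(x)\le\mathbf A_t(y)$. Write $x\lhd y$ if $\mathbf A_T(x,c)\le\mathbf A_T(y,c)+1$ for every continuation $c\in X^{T-t}$. Let $\delta(x,y)$ be the least $k\ge0$ for which there are records with

$$x\preceq r_0\lhd r_1\lhd\dots\lhd r_k\preceq y.$$

This number is finite, since we can change one loss at a time. By consistency, $x\lhd r\preceq y$ implies $x\lhd y$, so $\delta$ satisfies the triangle inequality. Appending a common loss preserves both relations. Hence, for $a,b\in X$,

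$$\delta(xa,ya)\le\delta(x,y),\qquad\delta(xa,yb)\le\delta(x,y)+1. \tag{5}$$

At $t=T$ we have $\mathbf A_T(x)-\mathbf A_T(y)\le\delta(x,y)$.

Because the records are totally preordered, $\delta$ is almost additive:

$$v\preceq x\quad\Longrightarrow\quad\delta(y,x)\le\max\{0,\ \delta(y,v)-\delta(x,v)+1\}. \tag{6}$$

This is clear if $y\preceq x$. Otherwise, take a shortest sequence $r_0,\dots,r_k$ from $y$ to $v$, and let $i$ be the first index with $r_i\preceq x$. Then $i\ge1$ and $x\preceq r_{i-1}$. Hence $\delta(y,x)\le i$ and $\delta(x,v)\le k-i+1$, which proves (6).

Let $x^\theta_t$, $v_t$ and $y_t$ be the records of expert $\theta$, of $z_t$ and of the learner after round $t$. Put $g_t(\theta)=\delta(x_t^\theta,v_t)$, with $g_0=0$. For $\eta>0$, let $w_t=e^{-\eta g_t}$ and $J_t=J(w_t)$. The learner follows $I_{t+1}=J_t$. Equivalently, $J_t$ minimizes $g_t(\theta)+\pi_\theta$, where

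$$\pi_\theta=\eta^{-1}\ln\bigl(E_\theta/\min_\varphi E_\varphi\bigr)\ge0.$$

Since $\min_\varphi E_\varphi$ is distributed as $E_\theta/n$, we have $\mathbb E\,\pi_\theta=(\ln n)/\eta$.

Let $\nu_t$ count the times $s\le t$ with $J_s\ne J_{s-1}$. By (5) and $v_{t-1}\preceq x_{t-1}^{z_t}$, we have $g_t\le g_{t-1}+1$. That is, $e^{-\eta}w_{t-1}\le w_t$. Lemma 4.1 gives

$$\mathbb E\,\nu_T\le\eta T+\ln(|w_T|/|w_0|)\le\eta T.$$

We claim that $\delta(y_t,x_t^{J_t})\le\pi_{J_t}+2\nu_t$. This holds at $t=0$, and (5) preserves it when $J_t=J_{t-1}$. Suppose instead that $J_{t-1}=\theta$ and $J_t=\varphi\ne\theta$. The induction hypothesis and the choice of $\theta$ give

$$\delta(y_{t-1},v_{t-1})\le g_{t-1}(\theta)+\pi_\theta+2\nu_{t-1}\le g_{t-1}(\varphi)+\pi_\varphi+2\nu_{t-1}.$$

By (6), $\delta(y_{t-1},x_{t-1}^\varphi)\le\pi_\varphi+2\nu_{t-1}+1$. Round $t$ adds at most $1$ by (5), which proves the claim.

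Finally,

$$\mathbf{Reg}_T\le\delta(y_T,v_T)\le g_T(J_T)+\pi_{J_T}+2\nu_T\le\pi_{z_T}+2\nu_T.$$

The expectation is at most $(\ln n)/\eta+2\eta T$. Choose $\eta=\sqrt{(\ln n)/(2T)}$. ∎

**Remark 6.2.** The algorithm is Follow the Perturbed Leader in the scale $\delta$. We make no claim about the cost of computing $\delta$. For the sum, the minimax regret is asymptotically $\sqrt{(T/2)\ln n}$ (Cesa-Bianchi and Lugosi, 2006). Theorem 6.1 is within a factor of $4$ of this value for every consistent aggregation of bounded influence.

### 6.2. The role of associativity

We now show that associativity separates the two rates, even when the other three axioms are kept. First, quasi-sums have small correction regret without any bound on the losses.

**Proposition 6.3 (Quasi-Sums).** *For every quasi-sum and $T\ge2$, a fully informed learner can guarantee $\mathbb E\,\mathbf R_T=O(n+\sqrt{T\ln n\ln T})$, with an absolute constant.*

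*Proof.* Put $y_t(\theta)=u(x_t(\theta))-\min_\varphi u(x_t(\varphi))$, $L_t=\sum_{s\le t}y_s$ and $L^*=\min_\theta L_T(\theta)$. We must bring the learner's total $y$-loss down to $L^*$. Any round can be corrected to $y$-loss $0$.

Let $J_t$ minimize $E_\theta^{1/\eta}L_t(\theta)$, and follow $I_{t+1}=J_t$. Put $\rho=(\max_\theta E_\theta/\min_\theta E_\theta)^{1/\eta}$. Since $\mathbb E\ln\max_\theta E_\theta\le\ln n$ and $\mathbb E\ln\min_\theta E_\theta\ge-1-\ln n$, we have $\mathbb E\ln\rho\le(1+2\ln n)/\eta$.

Lemma 3.6, applied to the sum of the losses $E_\theta^{1/\eta}y_t(\theta)$, gives $\sum_ty_t(J_t)\le\rho L^*$. If $\rho>2$, we simply use $\mathbf R_T\le T\le2T\ln\rho$.

Suppose $\rho\le2$. Let $\tau$ be the first time with $\min_\theta L_\tau(\theta)>L^*/T^2$, or $\tau=T$ if there is none. We correct in three steps.

1. For $t\le\tau$ we have $L_{t-1}(I_t)\le2L^*/T^2$. So $y_t(I_t)>2L^*/T^2$ occurs at most once per expert in these rounds. Correct those rounds to $0$.
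2. For $t>\tau$, replace $I_t$ by $J_t$. By Lemma 4.1 with weights $L_t^{-\eta}$, the expected number of changes is at most $\ln n+2\eta\ln T$.
3. The total is now at most $(\rho+2/T)L^*\le\rho e^{2/T}L^*$. Correcting the $k$ largest losses multiplies it by at most $1-k/T\le e^{-k/T}$. So $k=\min\{T,\lceil T\ln\rho\rceil+2\}$ suffices.

Altogether, $\mathbb E\,\mathbf R_T\le n+3+\ln n+2\eta\ln T+2T(1+2\ln n)/\eta$. Choose $\eta=\sqrt{T\ln n/\ln T}$. ∎

**Theorem 6.4 (Dropping Associativity Alone).** *There is a consistent aggregation satisfying (A1), (A2) and (A4) with the following property. For two experts, every $T=2G$ and every fully informed learner, some loss sequence forces $\mathbb E\,\mathbf R_T\ge G/(4+8H_G)$.*

*Proof.* *The aggregation.* Define maps on $\{0,\dots,5\}$ by their lists of values:

$$M_0=(0,0,0,0,2,2),\quad M_1=(0,1,1,1,2,2),\quad M_2=(0,0,1,2,2,2).$$

For nonnegative integers $s,x$ and odd $t$, put $f_t(s,x)=2s+\min\{x,1\}$. For even $t$, write $s=6c+v$ with $0\le v\le5$, let $i=\min\{x,2\}$, and put $f_t(s,x)=9c+3i+M_i(v)$. These maps are nondecreasing in both arguments and vanish at $(0,0)$. Extend them by bilinear interpolation.

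Let $r$ be continuous and nondecreasing, with $r=k$ on $[k,k+\frac12]$ for every integer $k\ge0$. Starting from $\mathbf A_0=0$, use the recursion

$$F_t(s,x)=f_t(r(s),x)+\frac{s+x}{2(1+s+x)}.$$

It is consistent and satisfies (A1), (A2) and (A4). For integer losses, $\lfloor\mathbf A_t\rfloor$ follows the recursion $f_t$.

After an even round, $\lfloor\mathbf A_t\rfloor=3c+m$, where $c$ depends only on the even-round losses. We call $m\in\{0,1,2\}$ the *level*. A pair of losses $b\in\{0,1\}$ and $i\in\{0,1,2\}$ sends level $m$ to $M_i(2m+b)$.

*The losses.* The adversary keeps a counter $k$, initially $0$. In each odd round, a fair coin selects one expert to lose $1$, and the other loses $0$. In the next round both lose $i$, chosen as follows.

- If $k=0$, the selected expert is named *trailing*. Take $i=1$ and set $k=1$.
- If $k\ge1$ and the non-trailing expert was selected, take $i=2$.
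- If $k\ge1$ and the trailing expert was selected, then with probability $1/(k+1)$ take $i=0$ and reset $k$ to $0$. Otherwise take $i=1$ and increase $k$ by one.

When $k=0$, both experts are at level $0$. When $k\ge1$, the trailing expert is at level $1$ and the other is at level $0$.

*The regret.* Let $p$ and $q$ be the least numbers of corrections that put the learner at level $0$ and at level at most $1$, respectively. Let $b$ be the learner's odd-round loss. Then $(p,q)$ becomes

$$(q,q)\ \text{ if } i=0,\qquad(p+b,q)\ \text{ if } i=1,\qquad(p,\min\{p,q+b\})\ \text{ if } i=2.$$

In particular, $Q=p-q$ satisfies $0\le Q\le k$. The expected change of $p+q$ over one pair of rounds is

- $\frac12$, if $k=0$;
- $\frac{k-Q}{2(k+1)}\ge0$, if $k\ge1$ and the learner follows the trailing expert;
- $\frac12\bigl(\min\{Q,1\}-\frac Q{k+1}\bigr)\ge0$, otherwise.

At the end, $\mathbf R_T\ge p\ge(p+q)/2$. Hence $\mathbb E\,\mathbf R_T\ge\mathbb E\,\nu/4$, where $\nu$ counts the pairs that begin with $k=0$.

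The cycles between resets are independent and identically distributed. Within a cycle, the counter reaches $k$ with probability $1/k$ and then stays there for two pairs on average. So the cycle length in pairs, truncated at $G$, has mean at most $1+2H_G$. The first $\nu$ truncated lengths sum to at least $G$. Wald's identity gives $\mathbb E\,\nu\ge G/(1+2H_G)$. ∎

## 7. Conclusion

Learning under expert advice is possible whenever the aggregation preserves the order of two records under a common continuation. For a fixed pool, the optimal correction regret over this class is $\Theta(T/\ln T)$, and the name of the leader is enough feedback to attain it. Adding continuity, strict monotonicity and (A4) does not improve this rate. Adding associativity as well gives $O(\sqrt{T\ln T})$. Alternatively, bounded influence gives the classical rate for ordinary regret.

For large pools under full information, our bounds leave a gap between $\ln\ln n$ and its square. We have not determined the exact dependence on $n$ in that case.
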